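# Certified Mixing Times for Log-Concave Langevin Sampling via the Nonstationary Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence diagnostics of Gelman–Rubin type treat the variation between groups of chains as a proxy for the unobservable bias of a sampler. This proxy has been justified for Gaussian targets with an overdispersed start. We justify it, in total variation, for the Langevin diffusion on every smooth log-concave target in $\mathbb R^d$ and from every starting point, when the groups branch off the chain itself. The resulting test needs no prior bound on the spectral gap or the initial bias. It returns an upper confidence bound on the mixing time that is tight up to a factor $O(\log^2 d)$. When only states are observed, it simulates $\tilde O(\sqrt d)$ mixing times, which is optimal up to logarithms. When the simulation can be differentiated, polylogarithmically many mixing times suffice. For an arbitrary initial law, the test recovers the whole total variation curve up to a time shift of $O(\log^2 d)$ relaxation times.

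## 1 Introduction

Markov chain Monte Carlo (MCMC) began in statistical physics and is now a basic tool of Bayesian inference and machine learning. Its users have always had to decide when a chain has run long enough. The diagnostic $\widehat R$ of Gelman and Rubin [11] and its refinement [21] are the usual answer, although such diagnostics are known to fail on some targets [9]. Margossian and Gelman [15] regard the inability to guarantee that the bias has vanished as the main limitation of MCMC. They also call for narrowing the gap between the cost of sampling and the cost of checking the samples.

Formally, the task is to bound the mixing time from simulations, at a prescribed confidence level. For finite chains this can be done from one path [12, 22], but the path must be at least as long as the number of states. For succinctly described chains the task is computationally hard [4]. For independence samplers in high dimension, diagnostics based on the output can be unreliable [6]. Coupling methods give valid upper bounds [5], whose tightness depends on the coupling. For log-concave targets there are a priori guarantees [8, 10], but they involve quantities that the user rarely knows, such as the Poincaré constant and the initial divergence.

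The closest work is the nested $\widehat R$ of Margossian et al. [16]. It runs groups of chains, each group from a common starting point. This isolates the *nonstationary variance*, which is the variance of the conditional mean given the start, and the authors propose it as a proxy for the squared bias. They prove that the proxy is reliable for a univariate Gaussian Langevin diffusion, provided the initial variance is large relative to the initial bias. Some proviso is needed, since a deterministic start has zero nonstationary variance. However, this one depends on the very bias that is to be bounded. Two questions remain. Does the nonstationary variance control the bias for general targets, without an unverifiable condition on the start? How much more than sampling does a valid certificate cost?

We answer both questions for the Langevin diffusion on log-concave targets. Our design is nested as in [16], but the chain generates the dispersion of the groups itself. The results are as follows.

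1. **Reliability.** The squared total variation error is at most a polylogarithmic multiple of the normalized nonstationary variance, plus a remainder controlled by a crude displacement check.
2. **Tightness.** The mixing time from any point can be bounded from above, with any confidence, to within a factor $O(\log^2 d)$. The factor is constant when the mixing time exceeds $\log^2 d$ relaxation times.
3. **Cost.** From states alone, such a certificate costs $\tilde\Theta(\sqrt d)$ mixing times in the worst case. With Hessian–vector products it costs $\mathrm{polylog}(d)$ mixing times.

To our knowledge, no earlier diagnostic is proved to be both valid and tight up to polylogarithmic factors on this class.

Section 2 describes the test, and Section 3 states its guarantees. Appendix A lists the published results that we use, and Appendix B contains the proofs.

## 2 Method: a branching test of convergence

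### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants hidden in $O(\cdot)$ are universal. The following condition is assumed throughout.

**Condition 2.1.** The target is a probability measure $\pi=e^{-V}dx$ on $\mathbb R^d$. The function $V$ is convex and smooth, and each of its derivatives of order at least two is bounded.

The derivative bounds are qualitative and enter none of the theorems. The Langevin diffusion is
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t .$$
Let $P_t$ be its semigroup, let $m_t(y)=\mathbb E_yX_t$, and let $J_t=\partial X_t/\partial X_0$. The mixing time from $x$ is
$$\tau(x)=\min\{t:\|\delta_xP_t-\pi\|_{\rm TV}\le 1/4\}.$$
The relaxation time $t_{\rm rel}$ is the least constant such that $\operatorname{Var}_\pi f\le t_{\rm rel}\int|\nabla f|^2d\pi$ for all $f$. The *cost* of a procedure is the diffusion time that it simulates, summed over all runs.

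Start at $y$ and run for time $r$, so that the chain disperses. The nonstationary variance after a further time $u$, in the worst direction, is
$$\lambda_u(y)=\max_{|b|=1}\operatorname{Var}_y\langle b,m_u(X_r)\rangle .$$
We average over $u\in[r,2r]$ and divide by $r$:
$$\sigma_r(y)^2=\frac1{r^2}\int_r^{2r}\lambda_u(y)\,du .$$
Always $\sigma_r^2\le2$, the value for free Brownian motion.

Nested $\widehat R$ divides the nonstationary variance by the within-group variance instead of by $r$ [16, Corollary 7]. The within-group variance is at most $4r$. Hence, if that ratio is at most $1/64$ for all $b$ and $u$, then $\sigma_r\le1/4$, which is the threshold used below.

### 2.2 Test statistics

Fix $\varepsilon\in(0,1/2]$. Let $k$ be the least positive integer with $e^{k/50}\ge2^{53}k^{3/2}d/\varepsilon$, and put
$$q_*=2^{-30}k^{-1/2},\qquad \gamma=\frac{\varepsilon q_*}{8k},\qquad M=\big\lceil2^{11}\sqrt{d/\gamma}\,\big\rceil .$$
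Then $k=O(\log(d/\varepsilon))$, $M=O(k^{3/4}\sqrt{d/\varepsilon})$, and
$$d\,e^{-k/50}\le2^{-20}\gamma. \tag{2.1}$$
A *probe* at $y$ is a random experiment that looks for a large value of $\sigma_r(y)$. We give two.

**Distance probe.** Draw $u$ uniformly from $[r,2r]$, and draw $Z,Z'$ independently from $\delta_yP_r$. Then draw $Y_1,\dots,Y_M$ from $\delta_ZP_u$ and $Y_1',\dots,Y_M'$ from $\delta_{Z'}P_u$, independently. The probe *fires* if $U>r/32$, where
$$U=\frac1{M^2}\sum_{i,j}|Y_i-Y_j'|^2-\frac1{M(M-1)}\sum_{i<j}\big(|Y_i-Y_j|^2+|Y_i'-Y_j'|^2\big).$$
This is the two-sample statistic of Chen and Qin [7], written through between-group and within-group spanning sums as in [18]. It uses states only and costs $O(Mr)$.

**Derivative probe.** Draw $u$ and $w$ uniformly from $[r,2r]$ and $[0,r]$, and draw $Z$ from $\delta_yP_w$. Let $\hat J_1,\dots,\hat J_{2k}$ be independent averages, each of $256k$ independent copies of $J_{u+r-w}$ started at $Z$. Put
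$$\Pi=\hat J_{2k}^\top\hat J_{2k-1}\cdots\hat J_2^\top\hat J_1 .$$
The probe fires if $|\Pi\xi|\ge8^{-2k}/4$, where $\xi\sim\mathcal N(0,I_d)$. This is a noisy version of the power method with a random start [14]. Each run applies $J_t$ or $J_t^\top$ to one vector, which needs only Hessian–vector products along the path. The cost is $O(k^2r)$.

### 2.3 Threshold for certification

Either probe can be used in the following algorithms.

> **Algorithm 1: Certify$(y,T,\varepsilon,\delta)$**
>
> 1. Set $r=T/(3k)$, $n=\lceil16\log(1/\delta)/q_*\rceil$, and $t_j=T+3rj$.
> 2. Perform $n$ independent trials. In each, run the diffusion from $y$ up to time $2T$, and apply independent probes at $X_{t_0},\dots,X_{t_{k-1}}$.
> 3. A trial raises an *alarm* if one of its probes fires, or if $|X_T-X_{T/2}|^2>e^{k/50}T$.
> 4. **Pass** if at most $nq_*/2$ trials raise an alarm. Otherwise **fail**.

> **Algorithm 2: MixingTime$(x,T_1,\delta)$**
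>
> For $i=1,2,\dots$, run Certify$\big(x,T_i,\tfrac12,\tfrac{\delta}{i(i+1)}\big)$ with $T_i=2^{i-1}T_1$. At the first pass, return $\hat\tau=2T_i$.

Here $\delta\in(0,1/2]$, and the initial horizon $T_1>0$ is arbitrary.

## 3 Theoretical validation

The null hypothesis is that the chain has not mixed, $H_0:\tau(y)>2T$. A type I error is therefore a false certificate. The power is the probability of passing when $T$ is sufficiently large.

### 3.1 Type I error: level of the test

Our main inequality concerns population quantities and does not involve the dimension.

**Theorem 3.1 (The nonstationary variance bounds the bias).** Let $x\in\mathbb R^d$, let $r>0$, and let $k$ be any positive integer. Put $T=3kr$, $t_j=T+3rj$, $\mu_t=\delta_xP_t$, and
$$W=W_2(\mu_{T/2},\mu_T),\qquad p=\mathbb P_x\Big(\max_{0\le j<k}\sigma_r(X_{t_j})>\tfrac14\Big).$$
Then
$$\|\mu_{2T}-\pi\|_{\rm TV}\le 66\,k^{1/4}\sqrt p+8\Big(0.95^k\,\frac W{\sqrt T}\Big)^{1/2}.$$

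The proof is in Appendix B.1. By Markov's inequality, $p\le16\sum_{j<k}\mathbb E_x\sigma_r(X_{t_j})^2$. So the squared bias of every bounded observable is controlled by the nonstationary variance of linear observables. The Wasserstein displacement $W$ is needed only up to a factor exponential in $k$, which is why the crude check in Algorithm 1 suffices.

The proof has three steps.

- At points where $\sigma_r$ is small, the diffusion strictly contracts every bounded vector field.
- Consequently, once the paths that meet other points are discarded, the gradient of $d\mu_t/d\pi$ decays geometrically in $L^1(\pi)$.
- A concentrated law whose density is nearly flat relative to a log-concave target must be close to that target.

**Theorem 3.2 (Level).** If $\tau(y)>2T$, then Certify$(y,T,\varepsilon,\delta)$ passes with probability at most $\delta$.

The proof is in Appendix B.3.

### 3.2 Power of the test

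We first relate the two time scales. Estimates of this kind are familiar from work on isoperimetry and cutoff [17, 19, 20], and we prove the form we need in Appendix B.4.

**Proposition 3.3.** For every $x$ and every $s\ge0$,
$$t_{\rm rel}\le2^{12}\tau(x),\qquad \|\delta_xP_{2\tau(x)+s}-\pi\|_{\rm TV}\le3e^{-s/(8t_{\rm rel})}.$$

**Theorem 3.4 (Power).**

(a) If $T\ge4\tau(y)+3k^2t_{\rm rel}$, then Certify$(y,T,\varepsilon,\delta)$ fails with probability at most $\delta$.

(b) If $T\ge3k^2t_{\rm rel}$ and $y$ is drawn from $\pi$, then it fails with probability at most $\delta+\varepsilon$.

**Theorem 3.5 (Estimation of the mixing time).** For every target satisfying Condition 2.1 and every $x$, with probability at least $1-\delta$ Algorithm 2 returns $\hat\tau$ such that
$$\tau(x)\le\hat\tau\le\max\{2T_1,\;16\tau(x)+12k^2t_{\rm rel}\}=O\big(T_1+\tau(x)\log^2(2d)\big).$$
With $\ell=\log\big(2\log_2(\hat\tau/T_1)/\delta\big)$, its cost is

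- $O\big(\hat\tau\sqrt d\,\log^{5/4}(2d)\,\ell\big)$ with the distance probe;
- $O\big(\hat\tau\log^{5/2}(2d)\,\ell\big)$ with the derivative probe.

Both theorems are proved in Appendix B.5. On the same event, Proposition 3.3 shows that a fresh run of length $O(\hat\tau\log(3/\eta))$ has total variation error at most $\eta$.

#### 3.2.1 Minimum cost of a certificate

A *state-only procedure* chooses starting points and durations adaptively and observes the resulting independent paths in full. It has no other access to $V$.

**Proposition 3.6 (Lower bound).** Suppose that a state-only procedure returns $\hat\tau<\tau(0)$ with probability at most $1/10$, for every target satisfying Condition 2.1. Then, for the standard Gaussian target and every $H>0$,
$$\mathbb P\Big(\hat\tau\le H\ \text{ and }\ \text{cost}\le\frac{\sqrt d}{1300H}\Big)\le\frac3{10}.$$
For this target, $\tau(0)\le\frac14\log(4d)$.

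The proof is in Appendix B.6. Thus a state-only certificate that is tight up to polylogarithmic factors costs $\tilde\Omega(\sqrt d)$ mixing times. The distance probe attains this bound, and derivative access removes it.

### 3.3 Extension to unknown initial distributions

Now let $X_0$ have an arbitrary law $\mu_0$, such as the output of another sampler, and put $\mathrm{err}(s)=\|\mu_0P_s-\pi\|_{\rm TV}$. Let $R(s)$ be the probability that Certify$(X_s,T,\varepsilon,\varepsilon)$ fails. Let $R(\infty)$ be the same probability at a point drawn from $\pi$.

**Theorem 3.7 (The total variation curve).** Put $h=4T+8\min(t_{\rm rel},2^{13}T)\log(3/\varepsilon)$. For all $T>0$ and $s\ge0$,
$$R(s)-R(\infty)\le\mathrm{err}(s),\qquad \mathrm{err}(s+h)\le R(s)+2\varepsilon .$$
If $T\ge3k^2t_{\rm rel}$, then $R(\infty)\le2\varepsilon$ and
$$\mathrm{err}(s+5T)-2\varepsilon\le R(s)\le\mathrm{err}(s)+2\varepsilon .$$

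The proof is in Appendix B.7. The probability $R(s)$ can be estimated by repetition. So can $R(\infty)$, using the samples that Theorem 3.5 provides. The observable curve $R$ therefore tracks the total variation error with vertical error $2\varepsilon$ and time shift $O(t_{\rm rel}\log^2(d/\varepsilon))$. The shift does not grow with the length of the burn-in.

## Conclusion

For log-concave Langevin sampling, the nonstationary variance of a branching design is a valid and nearly tight measure of convergence. Checking convergence costs a factor $\tilde\Theta(\sqrt d)$ more than sampling when only states are seen, and a polylogarithmic factor more when derivatives are available.

The guarantees concern the exact diffusion and count diffusion time, so the gradient complexity of a discretization is not addressed. The test differs from the $\widehat R$ of current software, and its constants were chosen for ease of proof rather than for practical use. We do not know whether the factor $\log^2d$ can be reduced.

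## Appendix A: Results used from the literature

**(A1) The flow.** We have $\dot J_t=-\nabla^2V(X_t)J_t$ and $J_0=I$. By convexity $\|J_t\|\le1$, so two runs driven by the same Brownian motion never move apart. Also $\nabla m_t(y)=\mathbb E_yJ_t$, and $m_t$ is 1-Lipschitz.

**(A2) Local Poincaré inequalities** [2, Theorem 4.7.2]. For smooth $f$ with polynomially bounded gradient,
$$2t|\nabla P_tf|^2\le P_tf^2-(P_tf)^2=2\int_0^tP_w|\nabla P_{t-w}f|^2dw\le2tP_t|\nabla f|^2 .$$

**(A3) Local logarithmic Sobolev inequalities** [2, Theorem 5.5.2 and Section 5.4]. If $0\le f\le1$, then $t|\nabla\log P_tf|^2\le-\log P_tf$. If $f$ is 1-Lipschitz, then $\mathbb P_y(f(X_t)\le P_tf(y)-a)\le e^{-a^2/(4t)}$ for $a\ge0$.

**(A4) Spectral gap** [2, Section 4.2]. Both $\operatorname{Var}_\pi P_tf$ and $\int|\nabla P_tf|^2d\pi$ are at most $e^{-2t/t_{\rm rel}}$ times their values at $t=0$.

**(A5) Gradient flow** [1, Section 11.2]. Let $\mu_t=\delta_xP_t$. For $t>0$, the entropy $\mathrm{KL}(\mu_t|\pi)$ and the relative Fisher information $I(t)$ are finite, and $I$ is nonincreasing. Moreover, for $0<s<t$ and any $\nu$ with finite entropy and second moment,
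$$\mathrm{KL}(\mu_s|\pi)-\mathrm{KL}(\mu_t|\pi)=\int_s^tI,\qquad \frac12\frac d{dt}W_2^2(\mu_t,\nu)\le\mathrm{KL}(\nu|\pi)-\mathrm{KL}(\mu_t|\pi)\ \text{ a.e.}$$

**(A6) Needle decomposition** [13, Theorems 1.2 and 1.5]. Let $g\pi$ be a probability measure with finite first moment. Then there are a 1-Lipschitz function $\varphi$ and a representation $\pi=\int\pi_\omega\,\kappa(d\omega)$ as a mixture of probability measures, with the following properties for almost every $\omega$. First, $\int g\,d\pi_\omega=1$. Second, either $\pi_\omega$ is a point mass, or it has a log-concave density on an interval of a line on which $\varphi$ is an arclength parameter. For $d=1$, take the single needle $\pi$.

**(A7) From concentration to a spectral gap** [17, Theorem 2.1]. Suppose that $\pi(\operatorname{dist}(\cdot,A)\ge a)\le\theta<1/2$ whenever $\pi(A)\ge1/2$. Then the Cheeger constant of $\pi$ is at least $(1-2\theta)/a$. By Cheeger's inequality, $t_{\rm rel}\le4a^2/(1-2\theta)^2$.

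## Appendix B: Proof of theorems

### B.1 The nonstationary variance bounds the bias

Fix $r$ and write $\sigma=\sigma_r$. For a function $g$, put $\mathcal S(g)=\int|\nabla g|\,d\pi$.

**Lemma B.1.** The function $\sigma$ is $r^{-1/2}$-Lipschitz, and
$$\frac1r\int_{2r}^{3r}\|\nabla m_t(y)\|^2dt\le\frac{\sigma(y)^2}2 .$$

*Proof.* Drive runs from $y$ and $y'$ by the same Brownian motion. By (A1), the two values of $\langle b,m_u(X_r)\rangle$ differ by at most $|y-y'|$, and hence so do their standard deviations. Taking the maximum over $b$, and then the $L^2(du/r)$ norm, shows that $\sqrt r\,\sigma$ is 1-Lipschitz.

The first inequality of (A2), applied to $f=\langle b,m_u\rangle$, gives $2r\|\nabla m_{u+r}(y)\|^2\le\lambda_u(y)$. Integrate over $u\in[r,2r]$. ∎

For a bounded vector field $F$, define $A_tF(y)=\mathbb E_y[J_t^\top F(X_t)]$. This is the usual Feynman–Kac semigroup on vector fields. Its generator is $\mathcal L-\nabla^2V$, where $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. It does not increase $\sup|F|$, and $\nabla P_tf=A_t\nabla f$.

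**Lemma B.2 (Local contraction).** If $\sigma(y)\le1/2$, then $|A_{3r}F(y)|\le0.95$ for every smooth compactly supported $F$ with $|F|\le1$.

*Proof.* Put $F_t=A_{3r-t}F$, $\alpha=|F_0(y)|$, and $a(t)=P_t|F_t|^2(y)$. Then $a(0)=\alpha^2$ and $a(3r)\le1$. By Condition 2.1, $F_t$ is smooth with bounded spatial derivatives, so we may differentiate:
$$a'(t)=2P_t\big(\|\nabla F_t\|_{\rm HS}^2+\langle F_t,\nabla^2V\,F_t\rangle\big)(y)\ge2P_t\|\nabla F_t\|_{\rm HS}^2(y).$$
Let $b_t=\mathbb E_yF_t(X_t)$, so that $|b_t|\le1$. Applying (A2) to each coordinate gives $\mathbb E_y|F_t(X_t)-b_t|^2\le t\,a'(t)$. By the semigroup property,
$$F_0(y)=A_tF_t(y)=\nabla m_t(y)^\top b_t+\mathbb E_y\big[J_t^\top(F_t(X_t)-b_t)\big].$$
Hence $\alpha\le\|\nabla m_t(y)\|+\sqrt{3r\,a'(t)}$ for $t\le3r$. Average over $t\in[2r,3r]$, and use Cauchy–Schwarz, Lemma B.1 and $a'\ge0$:
$$\alpha\le8^{-1/2}+\sqrt{3(1-\alpha^2)} .$$
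If $\alpha\ge0.95$, the right side is less than $0.9$, a contradiction. ∎

**Lemma B.3.** Let $g\in W^{1,1}(\pi)$, and suppose that $\nabla g=0$ almost everywhere on $\{\sigma>1/2\}$. Then $P_{3r}g$ is smooth and $\mathcal S(P_{3r}g)\le0.95\,\mathcal S(g)$.

*Proof.* Smoothness follows from parabolic regularity. The matrix $J_t$ is a time-ordered exponential of symmetric matrices, so reversing the path transposes it. The stationary diffusion is reversible, and therefore $A_t$ is symmetric in $L^2(\pi;\mathbb R^d)$.

Let $F$ be as in Lemma B.2, and put $D_F=\langle\nabla V,F\rangle-\operatorname{div}F$. For smooth compactly supported $g$, integration by parts gives
$$\int(P_{3r}g)\,D_F\,d\pi=\int\langle A_{3r}\nabla g,F\rangle\,d\pi=\int\langle\nabla g,A_{3r}F\rangle\,d\pi .$$
Since $D_F$ and $A_{3r}F$ are bounded, the two outer expressions are continuous on $W^{1,1}(\pi)$. By density they agree for the given $g$. Lemma B.2 then yields $\int\langle\nabla P_{3r}g,F\rangle d\pi\le0.95\,\mathcal S(g)$. Take the supremum over $F$. ∎

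**Lemma B.4.** Let $\nu=g\pi$ be a probability measure with $g\in C^1$. Suppose that for every 1-Lipschitz $\varphi$ there is a constant $c$ with $\int|\varphi-c|\,d\nu\le D$. Then
$$\|\nu-\pi\|_{\rm TV}\le4\sqrt{D\,\mathcal S(g)} .$$

*Proof.* We begin on a line. Let $\rho$ be a log-concave density with supremum $K$, distribution function $G$ and median $z_0$. Let $g\ge0$ satisfy $\int g\rho=1$, and put
$$s=\int|g'|\rho,\qquad e=\int|z-c|\,g\rho .$$
The function $\rho\circ G^{-1}$ is concave and nonnegative, so $\rho\ge K\min(G,1-G)$. By Fubini,
$$\int|g-g(z_0)|\rho\le\int|g'|\min(G,1-G)\le s/K .$$
It follows that $|g(z_0)-1|\le s/K$ and $\frac12\int|g-1|\rho\le s/K$.

Since $\rho(z_0)\ge K/2$, unimodality gives $\rho\ge\rho(z)/2$ between $z_0$ and $z$. Therefore
$$g(z)\rho(z)\le Kg(z_0)+2s\le K+3s .$$
A probability density bounded by $K+3s$ has $e\ge1/(4(K+3s))$. Consequently
$$\frac12\int|g-1|\rho\le\min\Big(1,\frac sK\Big)\le\frac{4s}{K+3s}\le16\,e\,s .$$
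The left side is also at most $1$, so it is at most $4\sqrt{es}$.

Now apply (A6), and choose $c$ for the resulting $\varphi$. Point masses have $g=1$ and contribute nothing. Parametrize every other needle by $\varphi$. Then $\int e_\omega\,d\kappa\le D$ and $\int s_\omega\,d\kappa\le\mathcal S(g)$. Integrate the one-dimensional bound over $\omega$ and use Cauchy–Schwarz. ∎

**Proof of Theorem 3.1.** Let $g_0=d\mu_T/d\pi$. Integrate the inequality of (A5) over $[T/2,T]$ with $\nu=\mu_T$:
$$\frac{T^2}8I(T)\le\int_{T/2}^T\big(\mathrm{KL}(\mu_s|\pi)-\mathrm{KL}(\mu_T|\pi)\big)\,ds\le\frac{W^2}2 .$$
Hence $\mathcal S(g_0)\le\sqrt{I(T)}\le2W/T$.

Let $\chi=\min\{1,(2-4\sigma)_+\}$. This function equals $1$ on $\{\sigma\le1/4\}$ and $0$ on $\{\sigma\ge1/2\}$. By Lemma B.1,
$$|\nabla\chi|\le4r^{-1/2}\,\mathbf 1\{\sigma>1/4\}\quad\text{almost everywhere.}$$
Define $g_{j+1}=P_{3r}(\chi g_j)$ for $0\le j<k$. By reversibility and the Markov property,
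$$\int_Ag_j\,d\pi=\mathbb E_x\Big[\mathbf 1_A(X_{t_j})\prod_{i<j}\chi(X_{t_i})\Big].$$
Thus $g_j\pi\le\mu_{t_j}$, and the mass $z=\int g_k\,d\pi$ is at least $1-p$.

Lemma B.3 applies to $\chi g_j$ and gives
$$\mathcal S(g_{j+1})\le0.95\Big(\mathcal S(g_j)+\int g_j|\nabla\chi|\,d\pi\Big)\le0.95\big(\mathcal S(g_j)+4p/\sqrt r\big).$$
Summing the geometric series, we obtain $\mathcal S(g_k)\le0.95^k\cdot2W/T+76p/\sqrt r$.

We may assume $p<1$, and we put $\nu=g_k\pi/z$. Since $z\nu\le\mu_{2T}$, (A2) shows that Lemma B.4 applies with $D=2\sqrt T/z$. Therefore
$$\|\mu_{2T}-\pi\|_{\rm TV}\le(1-z)+z\|\nu-\pi\|_{\rm TV}\le p+4\big(2\sqrt T\,\mathcal S(g_k)\big)^{1/2}.$$
Because $T=3kr$,
$$2\sqrt T\,\mathcal S(g_k)\le4\cdot0.95^kW/\sqrt T+264\sqrt k\,p .$$
The theorem follows from $4\sqrt{264}<65$ and $p\le k^{1/4}\sqrt p$. ∎

### B.2 Error rates of the probes

**Lemma B.5.** Both probes have the following properties.

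(i) If $\sigma_r(y)>1/4$, the probe fires with probability at least $2^{-11}$.

(ii) If $y\sim\pi$ and $r\ge k\,t_{\rm rel}$, the probe fires with probability at most $\gamma$.

*Proof for the distance probe.* Condition on $u,Z,Z'$. Put $\Delta=m_u(Z)-m_u(Z')$, $\zeta_i=Y_i-m_u(Z)$ and $\zeta_i'=Y_i'-m_u(Z')$, and let bars denote averages. Expanding the squares gives $U=|\Delta|^2+U_1+U_2$, where
$$U_1=2\langle\Delta,\bar\zeta-\bar\zeta'\rangle,\qquad U_2=\sum_{i\ne j}\frac{\langle\zeta_i,\zeta_j\rangle+\langle\zeta_i',\zeta_j'\rangle}{M(M-1)}-2\langle\bar\zeta,\bar\zeta'\rangle .$$
These two terms are centered and uncorrelated. By (A2), each $\zeta_i$ and $\zeta_i'$ has covariance at most $4rI$. Therefore
$$\mathbb EU_1^2\le\frac{32r|\Delta|^2}M,\qquad \mathbb EU_2^2\le16dr^2\Big(\frac4{M(M-1)}+\frac4{M^2}\Big)\le\frac{192\,dr^2}{M^2}. \tag{B.1}$$

(i) Let $b=b(u)$ attain $\lambda_u(y)$, and put $S=\langle b,\Delta\rangle$. Given $u$, we have $\mathbb ES^2=2\lambda_u(y)\le4r$. The law of $(Z,Z')$ has Poincaré constant at most $2r$, and $|\nabla S|^2\le2$. So $\operatorname{Var}(S^2)\le16r\,\mathbb ES^2$, and hence $\mathbb ES^4\le20r\,\mathbb ES^2$.

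The last inequality survives averaging over $u$, after which $\mathbb ES^2=2r\sigma_r(y)^2>r/8$. The Paley–Zygmund inequality gives
$$\mathbb P(|\Delta|^2\ge r/16)\ge\frac{(\mathbb ES^2)^2}{4\,\mathbb ES^4}\ge\frac1{640}.$$
On this event, (B.1) and Chebyshev's inequality bound the conditional probability that $U\le|\Delta|^2/2$ by $2^{11}/M+2^{18}d/M^2\le1/2$. So the probe fires with probability at least $1/1280$.

(ii) Here $Z\sim\pi$. By the law of total variance and (A4),
$$\mathbb E|\Delta|^2\le2\operatorname{tr}\operatorname{Cov}_\pi(m_u)\le2d\,t_{\rm rel}\,e^{-2r/t_{\rm rel}}\le2dr\,e^{-2k}.$$
With (B.1) this gives $\mathbb E(|\Delta|^2+|U_1|)\le4dr\,e^{-k}$. By the inequalities of Markov and Chebyshev, and by (2.1),
$$\mathbb P\big(U>\tfrac r{32}\big)\le\mathbb P\big(|\Delta|^2+|U_1|>\tfrac r{64}\big)+\mathbb P\big(U_2>\tfrac r{64}\big)\le256\,d\,e^{-k}+\frac{2^{20}d}{M^2}\le\gamma .\qquad∎$$

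*Proof for the derivative probe.* Condition on $u,w,Z$. Put $Q=\nabla m_{u+r-w}(Z)$ and $\beta=\|Q\|\le1$. Each $\hat J_i$ has mean $Q$. By (A1), for every fixed $v$,
$$\mathbb E|\hat J_iv|^2\le\Big(\beta^2+\frac1{256k}\Big)|v|^2,$$
and the same bound holds for $\hat J_i^\top$. By independence,
$$\mathbb E\Pi=(Q^\top Q)^k,\qquad \mathbb E|\Pi v|^2\le\Big(\beta^2+\frac1{256k}\Big)^{2k}|v|^2. \tag{B.2}$$

(i) The identity in (A2) gives $\sigma_r(y)^2\le2\,\mathbb E\beta^2$. Hence $\mathbb E\beta^2>1/32$, and so $\mathbb P(\beta\ge1/8)\ge1/64$.

On this event, let $b$ be a top right singular vector of $Q$, and put $S=\langle b,\Pi b\rangle$. By (B.2), $\mathbb ES=\beta^{2k}$ and $\mathbb ES^2\le e^{1/2}\beta^{4k}$. Cauchy–Schwarz gives
$$\mathbb P(S\ge\beta^{2k}/2)\ge\frac{(\mathbb ES)^2}{4\,\mathbb ES^2}\ge\frac18 .$$
Given $\Pi$, with probability at least $1/2$ we have
$$|\Pi\xi|\ge|\langle\Pi^\top b,\xi\rangle|\ge|\Pi^\top b|/2\ge S/2 .$$
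So the probe fires with probability at least $2^{-10}$.

(ii) Here $Z\sim\pi$ and $u+r-w\ge r$. Applying (A4) to the coordinate functions gives $\mathbb E\beta^2\le d\,e^{-2k}$, so $\mathbb P(\beta>1/16)\le256\,d\,e^{-2k}$.

If $\beta\le1/16$, then (B.2) gives $\mathbb E|\Pi\xi|^2\le d\cdot128^{-2k}$. By Markov's inequality the probe then fires with probability at most $16d\cdot4^{-k}$. By (2.1), the two probabilities sum to at most $\gamma$. ∎

### B.3 Level of the test

Let $q(y)$ be the probability that one trial from $y$ raises an alarm. By Chernoff's bounds:

- if $q(y)>q_*$, the test passes with probability at most $e^{-nq_*/8}\le\delta$;
- if $q(y)\le q_*/4$, the test fails with probability at most $e^{-nq_*/12}\le\delta$.

**Proof of Theorem 3.2.** It suffices to show that $q(y)\le q_*$ implies $\tau(y)\le2T$. We apply Theorem 3.1 with $x=y$.

Conditioning on the main run and using Lemma B.5(i), we get $q(y)\ge2^{-11}p$. Thus $\sqrt k\,p\le2^{-19}$, and $66k^{1/4}\sqrt p\le1/8$.

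Put $\Theta=X_T-X_{T/2}$. By (A2),
$$(\mathbb E|\Theta-\mathbb E\Theta|^2)^{1/2}\le\sqrt{2dT}+\sqrt{dT}\le3\sqrt{dT}.$$
The events $|\Theta-\mathbb E\Theta|\le6\sqrt{dT}$ and $|\Theta|\le e^{k/100}\sqrt T$ each have probability at least $3/4$, so they intersect. Since $d\le e^{k/50}$, it follows that
$$W\le(\mathbb E|\Theta|^2)^{1/2}\le e^{k/100}\sqrt T+9\sqrt{dT}\le10\,e^{k/100}\sqrt T .$$
As $0.95^k\le e^{-k/20}$, the second term in Theorem 3.1 is at most $8\sqrt{10}\,e^{-k/50}\le1/8$. Hence $\tau(y)\le2T$. ∎

### B.4 Relaxation time and accuracy

**Proof of Proposition 3.3.** Write $\tau=\tau(x)$ and $\mu=\delta_xP_\tau$.

Let $\pi(A)\ge1/2$ and put $f=\operatorname{dist}(\cdot,A)$. Then $\mu(f=0)\ge1/4$. By (A2),
$$a^2\,\mu(f=0)\,\mu(f\ge a)\le\operatorname{Var}_\mu f\le2\tau .$$
For $a=8\sqrt\tau$ this gives $\mu(f\ge a)\le1/8$, and hence $\pi(f\ge a)\le3/8$. Now (A7) gives $t_{\rm rel}\le2^{12}\tau$.

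For the second claim put $\eta=2e^{-s/t_{\rm rel}}$. We may assume $\eta<1$. Fix a set $A$ with $0<\pi(A)<1$, and put $f=|P_s\mathbf 1_A-\pi(A)|$. By (A4), $\int f\,d\pi\le\eta/4$. Markov's inequality gives $\pi(P_\tau f>\eta)\le1/4$, so $\mu(P_\tau f\le\eta)\ge1/2$.

By (A3), the function $\phi=\sqrt{-\log P_\tau f}$ is $1/(2\sqrt\tau)$-Lipschitz. By (A2), $\operatorname{Var}_\mu\phi\le1/2$. A mean lies within one standard deviation of any median, so $\bar\phi=\int\phi\,d\mu$ satisfies $\bar\phi\ge\sqrt{\log(1/\eta)}-2^{-1/2}$. In particular,
$$\bar\phi^2\ge\tfrac12\big(\log(1/\eta)-1\big).$$
The concentration bound in (A3) gives $\mu(\phi\le\bar\phi/2)\le e^{-\bar\phi^2/4}$. Therefore
$$|\delta_xP_{2\tau+s}(A)-\pi(A)|\le\int e^{-\phi^2}d\mu\le2e^{-\bar\phi^2/4}\le2(e\eta)^{1/8}\le3e^{-s/(8t_{\rm rel})}.\qquad∎$$

### B.5 Power of the test

**Proof of Theorem 3.4.** In both parts $r\ge k\,t_{\rm rel}$. Consider a trial started from $\pi$. Then $\mathbb E|X_T-X_{T/2}|^2\le4d\,t_{\rm rel}\le4dT$, so the displacement check raises an alarm with probability at most $4de^{-k/50}\le\gamma$. Together with Lemma B.5(ii), this gives
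$$\int q\,d\pi\le(k+1)\gamma\le\varepsilon q_*/4 .$$
By Markov's inequality $\pi(q>q_*/4)\le\varepsilon$, which proves (b).

A trial depends on its starting point only through $X_{T/2}$. Under the hypothesis of (a), Proposition 3.3 and (2.1) therefore give
$$q(y)\le\|\delta_yP_{T/2}-\pi\|_{\rm TV}+\int q\,d\pi\le3e^{-3k^2/16}+q_*/8\le q_*/4 .$$
This proves (a). ∎

**Proof of Theorem 3.5.** Let $i_*$ be the first index with $T_i\ge4\tau(x)+3k^2t_{\rm rel}$. Call stage $i$ erroneous if it passes although $2T_i<\tau(x)$, or if $i=i_*$ and it fails. At most one of these cases applies to each $i$. By Theorems 3.2 and 3.4, the probability of any error is at most $\sum_i\delta/(i(i+1))=\delta$.

If no stage is erroneous, then $\tau(x)\le\hat\tau\le2T_{i_*}$. This gives the stated bound, and Proposition 3.3 gives its $O(\cdot)$ form.

Stage $i$ has $O(\sqrt k\log(2i/\delta))$ trials. Each trial costs $O(MT_i)$ with the distance probe and $O(k^2T_i)$ with the derivative probe. Here $k=O(\log(2d))$ and $M=O(k^{3/4}\sqrt d)$. Summing over $i\le\log_2(\hat\tau/T_1)$ gives the two cost bounds. ∎

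### B.6 Minimum cost of a certificate

**Proof of Proposition 3.6.** We use the second moment method with a Rademacher mixture, as in [3]. Put $a^2=65H$ and $S=\sqrt d/(1300H)$. Let $\psi$ be smooth and even, with $0\le\psi''\le1$, $\psi''=1$ on $[-a,a]$, and $\psi''=0$ outside $[-2a,2a]$. Then $|\psi'|\le2a$. For $v\in\{\pm d^{-1/2}\}^d$, the potential
$$V_v(x)=\tfrac12|x|^2-\psi(\langle v,x\rangle)+\text{const}$$
satisfies Condition 2.1.

Under this target, $\langle v,x\rangle$ has constant density on $[-a,a]$. So the slab $|\langle v,x\rangle|\le a/4$ has mass at most $1/4$. For the run from $0$, the variable $\langle v,X_t\rangle$ has mean zero and variance at most $2t$. If $t<a^2/64$, the run lies in the slab with probability greater than $1/2$. Hence $\tau(0)\ge a^2/64>H$ for every $V_v$.

Concatenate the runs of the procedure, and stop it when the total time reaches $S$. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of its observations under the Gaussian target and under $V_v$. The two drifts differ by the bounded field $b_v(x)=\psi'(\langle v,x\rangle)v$. By Girsanov's theorem, with integrals taken over the simulated time,
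$$\Lambda_v=\frac{d\mathbb P_v}{d\mathbb P_0}=\exp\Big(\frac1{\sqrt2}\int\langle b_v,dB\rangle-\frac14\int|b_v|^2dt\Big).$$
The product $\Lambda_v\Lambda_{v'}$ equals an exponential martingale times $\exp(\frac12\int\langle b_v,b_{v'}\rangle dt)$. Therefore
$$\mathbb E_0\Lambda_v\Lambda_{v'}\le\exp\big(2a^2S|\langle v,v'\rangle|\big)=e^{|N|/10},\qquad N=\sqrt d\,\langle v,v'\rangle .$$

Let $v$ and $v'$ be independent and uniform. Then $\mathbb EN^2=1$ and $\mathbb Ee^{|N|/5}\le2e^{1/50}$. Using $e^z-1\le ze^z$ and Cauchy–Schwarz, we get
$$\chi^2(\mathbb E_v\mathbb P_v\,|\,\mathbb P_0)\le\tfrac1{10}\big(2e^{1/50}\big)^{1/2}<0.15 .$$
So the mixture is within total variation distance $1/5$ of $\mathbb P_0$. The event in the proposition has probability at most $1/10$ under each $\mathbb P_v$, and hence at most $3/10$ under $\mathbb P_0$.

For the Gaussian target, $\delta_0P_t=\mathcal N(0,(1-e^{-2t})I)$. At $t=\frac14\log(4d)$ its relative entropy is at most $de^{-4t}/2=1/8$. Pinsker's inequality gives $\tau(0)\le\frac14\log(4d)$. ∎

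### B.7 Unknown initial distributions

**Proof of Theorem 3.7.** The numbers $R(s)$ and $R(\infty)$ are integrals of the same $[0,1]$-valued function against $\mu_0P_s$ and $\pi$. This gives the first inequality.

If $\tau(y)\le2T$, then Proposition 3.3 gives $t_{\rm rel}\le2^{13}T$ and $\|\delta_yP_h-\pi\|_{\rm TV}\le\varepsilon$. By the Markov property and Theorem 3.2,
$$\mathrm{err}(s+h)\le\mathbb P\big(\tau(X_s)>2T\big)+\varepsilon\le R(s)+2\varepsilon .$$

Now suppose $T\ge3k^2t_{\rm rel}$. Theorem 3.4(b) gives $R(\infty)\le2\varepsilon$. Since $8\log(3/\varepsilon)\le k$, we have $h\le5T$. The last claim follows because $\mathrm{err}$ is nonincreasing. ∎
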